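# ReLU Networks Rebalance Themselves Against Stragglers: A Depth-Free Noise Floor for Layer-Wise Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In straggler-aware layer-wise federated learning (SALF), each user uploads the gradients that backpropagation has reached by a deadline. Few users reach the first layers, and the known guarantees deteriorate with the number of layers $L$. We ask whether a deep network keeps paying this price. We show that straggling noise drives a ReLU network to rescale its own layers, after which the cost of stragglers is governed by the *geometric* mean of the inverse probabilities of reaching each layer. Consider uniformly distributed backpropagation depths, identically distributed data, and a small constant learning rate. At a minimum that is nondegenerate up to rescaling, the long-run excess loss of SALF is at most $e^2$ times that of training without stragglers, for every depth, width and number of users. Dropping the stragglers costs a factor of at least $L+1$. For many users the constant improves to $e^2/2$, and it cannot be lower than $e$. For bias-free networks, we also prove a geometric-mean bound on the gradient noise at finite learning rates, without nondegeneracy.

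## I. Introduction

Federated learning (FL) trains a model on data held by many devices [1]. A synchronous round lasts as long as its slowest device, so latency is usually controlled by a deadline, with late users being dropped [2].

Lang, Cohen and Shlezinger [3] observed that a late user already holds the gradients of the last layers. Their method, SALF, averages each layer over the users that reached it. In their model, layer $l$ is reached with probability $l/(L+1)$. They prove convergence for strongly convex objectives with a constant that grows at least linearly in $L$, and infer that deeper networks suffer more. The later bound with optimized deadlines and batch sizes [4] also grows at least linearly in $L$. Related partial training schemes are studied in [5], [6].

Strong convexity excludes a basic property of ReLU networks: one layer can be scaled up and the next scaled down without changing the predictor. Such a rescaling does change the gradient noise in each layer. This raises the question studied here. *Does the network use this freedom to adapt to its stragglers, and what do they cost once it has?*

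The motion along rescalings is understood when all layers use the same samples. Gradient flow conserves the differences between squared layer norms [7], and discretization breaks this law [8]. Closest to our work, Ziyin and coauthors [9]–[11] showed that stochastic gradient descent (SGD) moves to a rescaling at which the gradient noise is balanced across layers. Their dynamics are deterministic along the rescaling directions, because SGD noise is orthogonal to them. This fails for SALF, whose adjacent layers average over different users. Its layer norms fluctuate by amounts that do not vanish with the learning rate. General limit theorems [12]–[14] describe such motion by a diffusion, but do not bound its long-run loss.

In this work we bound that loss. We show that it is at most $e/2$ times the value associated with the least noisy rescaling, however large the fluctuations are. For SALF, this rescaling replaces the per-layer variance inflations by their geometric mean, which in the model of [3] is $(L+1)/(L!)^{1/L}<e$. The bound also covers networks with biases, because backpropagation runs from the last layer to the first. An explicit family of networks attains the geometric mean asymptotically. In that family the cost of stragglers starts at about $\ln L$ and then falls to about $e$.

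Section II presents the model, and Section III contains the analysis. Section IV works out the explicit family, and Section V concludes. The longer proofs are in the Appendix.

We write $\|\cdot\|$ for the Euclidean norm, $w^l$ for layer $l$ of $w$, and $w_i$ for a single coordinate. The $j$th standard basis vector is $\mathbf 1_j$, and $\mathbb E_t$ is expectation given the rounds before $t$.

## II. System Model

### A. Layer-Wise Federated Learning

There are $U$ users, each with a finite dataset. Let $f(w;\xi)$ be the loss of $w=(w^1,\dots,w^L)\in\mathbb R^m$ on a sample $\xi$. Let $F_u$ be its average over the data of user $u$, and let $F=\frac1U\sum_uF_u$.

In each round, user $u$ independently draws a uniform sample from its data. It backpropagates the gradient $g_u$ of that sample down to a random layer $d_u\in\{1,\dots,L+1\}$, where $L+1$ means that no layer is completed. Put

$$\mathcal U^l=\{u:d_u\le l\},\qquad \pi_l=\mathbb P[d_u\le l],\qquad p_l=(1-\pi_l)^U .$$

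Note that $\pi_1\le\dots\le\pi_L$. The SALF rule of [3] is $w_{t+1}=w_t-\eta\hat g_t$, where

$$\hat g^l=\sum_u\omega_{u,l}\,g_u^l,\qquad \omega_{u,l}=\begin{cases}\dfrac1{(1-p_l)|\mathcal U^l|},&u\in\mathcal U^l,\\[2mm] 0,&\text{otherwise.}\end{cases}\tag{1}$$

The learning rate $\eta$ is constant, as in the experiments of [3].

Both baselines are instances of (1). Straggler-free federated averaging (FedAvg) has $\pi_l\equiv1$. Drop-stragglers, normalized to be unbiased, uses $\mathcal U^1$ for every layer and so has $\pi_l\equiv\pi_1$.

### B. Rescaling Symmetry

The model is a chain of fully connected or convolutional layers with ReLU hidden activations. Biases and pooling are allowed, and the loss applied to the output is arbitrary. There are $k$ hidden units, a convolutional channel counting as one unit.

For a parameter $i$ leading from unit $j$ to unit $j'$, set $\chi_i=\mathbf 1_{j'}-\mathbf 1_j\in\mathbb R^k$. Inputs, outputs and the constant that feeds the biases contribute the zero vector. For $\theta\in\mathbb R^k$, the rescaling

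$$(\theta\cdot w)_i=e^{\langle\chi_i,\theta\rangle}w_i$$

leaves every sample loss unchanged. Let $J(w)$ be the $m\times k$ matrix with rows $w_i\chi_i^T$, whose columns span the rescaling directions. Differentiating the invariance gives

$$\nabla_if(\theta\cdot w;\xi)=e^{-\langle\chi_i,\theta\rangle}\nabla_if(w;\xi),\qquad J(w)^T\nabla f(w;\xi)=0.\tag{2}$$

At kinks, $\nabla f$ denotes the output of backpropagation with fixed tie-breaking, which also satisfies (2).

A special case is the *layer rescaling* by positive numbers $c_1,\dots,c_L$ with product one. It multiplies the weights of layer $l$ by $c_l$ and its biases by $c_1\cdots c_l$.

### C. Noise Floor

Let $w^\circ$ be a local minimizer of $F$, and let $\mathcal M=\{\theta\cdot w^\circ:\theta\in\mathbb R^k\}$. Start training from any $w_0\in\mathcal M$. Gradient noise then sustains an excess loss of order $\eta$. For $T=\lfloor\tau/\eta^2\rfloor$, consider

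$$\mathcal E_{\eta,\tau}=\frac1{\eta T}\sum_{t<T}\big(F(w_t)-F(w^\circ)\big).$$

We will show that $\mathcal E_{\eta,\tau}$ converges in distribution as $\eta\to0$. Let $\varphi(\tau)$ be the mean of the limit. The *noise floor* is

$$\varphi=\limsup_{\tau\to\infty}\varphi(\tau).$$

Thus $\eta\varphi$ measures the long-run excess loss.

## III. Self-Balancing in Layer-Wise FL

Subsection III-A describes the mechanism, Subsection III-B proves the bounds, and Subsection III-C discusses them.

### A. The Balancing Mechanism

Define the *imbalance* $q(w)=\frac12\sum_i\chi_iw_i^2$. Its $j$th entry is half the difference between the incoming and outgoing squared norms of unit $j$. With $q_t=q(w_t)$, one round gives exactly

$$q_{t+1}-q_t=-\eta\,J(w_t)^T\hat g_t+\frac{\eta^2}2\sum_i\chi_i\,\hat g_{t,i}^2 .\tag{3}$$

The second term enlarges the noisier side of each unit. By (2), this reduces the noise on that side. The first term has mean zero. It vanishes for both baselines, since their coefficients $\omega_{u,l}$ do not depend on $l$. For SALF it does not vanish, and over $\eta^{-2}$ rounds the two terms have effects of the same order.

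For $w\in\mathcal M$, let $P$ be the orthogonal projector onto the range of $J(w)$, and define

$$N_i=\mathbb E\,\hat g_i^2,\qquad N=\sum_iN_i,\qquad N_\parallel=\mathbb E\|P\hat g\|^2,\qquad N_\perp=N-N_\parallel .$$

So $N$ is the variance of the aggregated gradient, and $N_\parallel$ is the part along rescalings. As a reference we use, for any $w$,

$$V_i=\frac1{U^2}\sum_u\mathbb E\,g_{u,i}^2,\qquad V=\sum_iV_i .$$

On $\mathcal M$, this is the variance of a mini-batch of $U$ samples from the pooled data. Let $N_{\min}$ and $V_{\min}$ be the infima of $N$ and $V$ over $\mathcal M$.

We say that the users *agree* if $\nabla F_u(w^\circ)=0$ for all $u$, as happens when they have the same data distribution. In that case $V$ is the variance of FedAvg on $\mathcal M$.

### B. Analysis

#### 1) Assumptions

- **AS1.** The depths are i.i.d. over users and rounds and are independent of the samples, with $\pi_1>0$.
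- **AS2.** The sample losses are $C^3$ near $w^\circ$, and the kernel of $\nabla^2F(w^\circ)$ is the range of $J(w^\circ)$.
- **AS3.** At $w^\circ$, every hidden unit lies on an input–output path of nonzero weights.

AS1 allows any depth law, including the uniform one of [3]. The smoothness in AS2 holds for a smooth output loss when no sample lies on a kink. The Hessian condition says that rescalings are the only flat directions, which is a form of local identifiability (cf. [17]).

#### 2) Straggler Statistics

The stragglers enter the bounds through two numbers:

$$G=\Big(\prod_{l=1}^L\frac1{\pi_l}\Big)^{1/L},\qquad \gamma=\min\Big\{2,\;1+\frac3{U\pi_1}\Big\}.$$

**Lemma 1 (Variance inflation).** *Under AS1, $\mathbb E\hat g=\nabla F$, and $v_l:=U^2\,\mathbb E\,\omega_{1,l}^2$ satisfies $1/\pi_l\le v_l\le\gamma/\pi_l$. For every $w$ and every coordinate $i$ of layer $l$,*

$$\mathbb E\,\hat g_i^2\le v_lV_i+(\nabla_iF)^2/\pi_l .\tag{4}$$

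*If $\nabla F_u(w)=0$ for all $u$, then $\mathbb E\,\hat g_i^2=v_lV_i$.*

*Proof.* See Appendix A. ∎

At a fixed $w$, the variance can therefore be inflated by a factor of $1/\pi_1$. A rescaling spreads the inflation evenly over the layers.

**Lemma 2 (Geometric mean).** *Under AS1, $N_{\min}\le\gamma G\,V_{\min}$. If the users agree and there are no biases, then also $N_{\min}\ge G\,V_{\min}$.*

*Proof.* Let $w\in\mathcal M$, and let $w'$ be its layer rescaling with $c_l^2=1/(G\pi_l)$. For a weight $i$ of layer $l$, (2) and (4) give

$$N_i(w')\le \frac{v_l}{c_l^2}V_i(w)\le\gamma G\,V_i(w).$$

For a bias, the bound is further divided by $(c_1\cdots c_{l-1})^2$. The $c_l$ are non-increasing and have product one, so this divisor is at least one. Summing over $i$ proves the first claim.

Under the additional hypotheses, $N_i(w')=v_lV_i(w)/c_l^2\ge G\,V_i(w)$ for all $i$. The second claim follows because $w\mapsto w'$ is a bijection of $\mathcal M$. ∎

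#### 3) Limiting Dynamics

Let $K(\theta)=\frac14\|\theta\cdot w^\circ\|^2$. Then $\nabla K=q$ and $\nabla^2K=J^TJ$, both evaluated at $\theta\cdot w^\circ$.

For $\theta\ne0$, take a path as in AS3 through a unit with $\theta_j\neq0$. Along it, the numbers $\langle\chi_i,\theta\rangle$ sum to zero and are not all zero, so one of them is positive. Hence $J$ has full column rank and, by compactness of the unit sphere, $K$ grows exponentially. It follows that $\nabla K$ is a diffeomorphism of $\mathbb R^k$ with inverse $\nabla K^*$, where $K^*$ is the convex conjugate. The point

$$W(q)=\nabla K^*(q)\cdot w^\circ$$

is thus the unique point of $\mathcal M$ with imbalance $q$.

By (2), the covariance $\Omega$ of $J^T\hat g$ is the same at all points of $\mathcal M$. The continuous-time counterpart of (3) is

$$dQ_s=b(Q_s)\,ds+\Omega^{1/2}dB_s,\qquad b(q)=\tfrac12\sum_i\chi_iN_i(W(q)),\tag{5}$$

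where $Q_0=q(w_0)$ and $B$ is a standard Brownian motion. Let $\mathcal L$ be its generator.

The drift equals $-\frac14\nabla_\theta N(\theta\cdot w^\circ)$. So (5) is stochastic mirror descent on the variance $N$, with mirror map $K$. As is usual for such dynamics [15], we use a Bregman divergence as a potential. Fix a reference point $w_{\rm r}=\theta_{\rm r}\cdot w^\circ$ and set

$$\Psi(q)=K^*(q)-\langle\theta_{\rm r},q\rangle+K(\theta_{\rm r})\ge0 .$$

The noise in (5) need not be small. The next lemma shows that the drift nevertheless absorbs its effect, up to a universal factor.

**Lemma 3 (Drift inequality).** *Under AS1–AS3, for all $q$,*

$$N_\perp(W(q))+2\mathcal L\Psi(q)\le\frac e2\,N(w_{\rm r}).\tag{6}$$

*If $N_\parallel\le\varepsilon N$ on $\mathcal M$ for some $\varepsilon\in[0,\frac12]$, then*

$$N_\perp(W(q))+4(1-\varepsilon)\mathcal L\Psi(q)\le(1-\varepsilon)e^{2\varepsilon}N(w_{\rm r}).\tag{7}$$

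*The solution of (5) exists for all times.*

*Proof.* Put $n_i=N_i(w_{\rm r})$ and $y_i=-2\langle\chi_i,\nabla K^*(q)-\theta_{\rm r}\rangle$. By (2), $N_i(W(q))=n_ie^{y_i}$.

We have $\nabla\Psi=\nabla K^*-\theta_{\rm r}$ and $\nabla^2\Psi=(J^TJ)^{-1}$. Since $P=J(J^TJ)^{-1}J^T$, it follows that $\operatorname{tr}(\Omega\nabla^2\Psi)=N_\parallel$. Therefore

$$2\mathcal L\Psi=N_\parallel-\tfrac12\sum_in_iy_ie^{y_i}.$$

Adding $N_\perp$ gives $\frac12\sum_in_ie^{y_i}(2-y_i)$. Now (6) follows from $\max_y e^y(a-y)=e^{a-1}$.

Similarly, the left side of (7) equals

$$N+(1-2\varepsilon)N_\parallel-(1-\varepsilon)\sum_in_iy_ie^{y_i}\le(1-\varepsilon)\sum_in_ie^{y_i}(1+2\varepsilon-y_i),$$

and the same maximum applies.

Finally, $K$ is finite everywhere, so $K^*$ is superlinear and $\Psi(q)\to\infty$ as $\|q\|\to\infty$. By (6), $\mathcal L\Psi$ is bounded above. This rules out explosion. ∎

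**Lemma 4 (Small learning rates).** *Under AS1–AS3, for each $\tau>0$,*

$$\mathcal E_{\eta,\tau}\;\Longrightarrow\;\frac1{4\tau}\int_0^\tau N_\perp(W(Q_s))\,ds\qquad\text{as }\eta\to0 .$$

*Proof.* See Appendix B. ∎

Lemma 4 combines a slow limit of the type in [12]–[14] with a fluctuation–dissipation identity of the type in [16]. We prove it directly.

#### 4) Noise Floor Bound

**Theorem III.1.** *Under AS1–AS3, for every $w_0\in\mathcal M$,*

$$\varphi\le\frac e2\cdot\frac{N_{\min}}4 .$$

*If $N_\parallel\le\varepsilon N$ on $\mathcal M$ with $\varepsilon\le\frac12$, then*

$$(1-\varepsilon)\frac{N_{\min}}4\le\varphi\le(1-\varepsilon)e^{2\varepsilon}\,\frac{N_{\min}}4 .$$

*Proof.* Apply Itô's formula to $\Psi(Q_s)$, stopped on leaving a large ball. Use (6) and $\Psi\ge0$, and let the radius grow. By monotone convergence and Lemma 4,

$$\varphi(\tau)\le\frac e8N(w_{\rm r})+\frac{\Psi(q(w_0))}{2\tau}.\tag{8}$$

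Let $\tau\to\infty$, and then take the infimum over $w_{\rm r}$. Using (7) in place of (6) gives the second upper bound. The lower bound follows from $N_\perp\ge(1-\varepsilon)N_{\min}$. ∎

Combining this with Lemma 2 gives our main result.

**Theorem III.2 (Cost of stragglers).** *Let AS1–AS3 hold.*

*(i) For arbitrary local datasets, $\varphi_{\rm SALF}\le\frac e8\gamma G\,V_{\min}$.*

*(ii) If the users agree, then $\varphi_{\rm FedAvg}=V_{\min}/4$ and*

$$\varphi_{\rm FedAvg}\le\varphi_{\rm SALF}\le\frac e2\,\gamma G\,\varphi_{\rm FedAvg},\qquad \varphi_{\rm drop}\ge\frac{\varphi_{\rm FedAvg}}{\pi_1}.$$

*(iii) Suppose further that there are no biases, and that SALF has $N_\parallel\le\varepsilon N$ on $\mathcal M$ with $\varepsilon\le\frac12$. Then*

$$(1-\varepsilon)\,G\,\varphi_{\rm FedAvg}\le\varphi_{\rm SALF}\le(1-\varepsilon)e^{2\varepsilon}\gamma G\,\varphi_{\rm FedAvg}.$$

*If $w_0$ minimizes $V$ on $\mathcal M$, the initial cost is bounded below by the arithmetic mean instead:*

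$$\liminf_{\tau\to0}\varphi_{\rm SALF}(\tau)\ge(1-\varepsilon)\Big(\frac1L\sum_l\frac1{\pi_l}\Big)\varphi_{\rm FedAvg}.$$

*Proof.* Part (i) follows from Theorem III.1 and Lemma 2.

For (ii), both baselines have $N_\parallel=0$, so their floors equal $N_{\min}/4$. By Lemma 1, $N=V$ for FedAvg and $N=v_1V$ for drop-stragglers. Conditionally on the samples, the mean of the SALF gradient is the FedAvg gradient, which $P$ annihilates. Jensen's inequality gives $N_\perp\ge V$, and hence $\varphi_{\rm SALF}\ge V_{\min}/4$. The upper bound is (i).

The first claim of (iii) again follows from Theorem III.1 and Lemma 2. At a minimizer of $V$, all layers contribute equally to $V$, since otherwise a layer rescaling would decrease it. Hence $N(w_0)\ge\frac1L\sum_l\pi_l^{-1}V_{\min}$. Lemma 4 and Fatou's lemma give the last claim. ∎

For the uniform law $\pi_l=l/(L+1)$ of [3],

$$G^L=\frac{(L+1)^L}{L!}=\prod_{l=1}^L\Big(1+\frac1l\Big)^l<e^L ,$$

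and $G\to e$ as $L\to\infty$. Since $\gamma\le2$, agreeing users satisfy

$$\boxed{\ \varphi_{\rm SALF}\le e^2\,\varphi_{\rm FedAvg},\qquad \varphi_{\rm drop}\ge(L+1)\,\varphi_{\rm FedAvg}\ }$$

for all $L$ and $U$. The constant $e^2$ improves to $e^2/2+o(1)$ as $U/L\to\infty$.

#### 5) Finite Learning Rates

AS2 excludes over-parameterized networks. The next result needs neither AS2 nor AS3, takes no limit, and allows any initialization. It bounds the second moment of the aggregated gradient.

Let $A(w)=\big(\prod_l\|w^l\|^2\big)^{1/L}$, and let $\bar w$ be the layer rescaling of $w$ whose layers have equal norms. Put $Y=V+\|\nabla F\|^2$, which is the bound (4) summed over $i$ when there are no stragglers.

**Theorem III.3.** *Consider a network without biases under AS1, and fix $\eta>0$ and $A_0>0$. Let $\nu$ be the first round at which either $A(w_t)<A_0$, or some possible update would move a layer by more than $2/5$ of its norm. Then, for every $T$,*

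$$\mathbb E\sum_{t<T\wedge\nu}\|\hat g_t\|^2\le4\gamma G\;\mathbb E\sum_{t<T\wedge\nu}\frac{A(w_t)}{A_0}\,Y(\bar w_t)+\frac{G\,\Phi_0}{2A_0\eta^2},$$

*where $\Phi_0=\sum_l\pi_l\big(\|w_0^l\|^2-A_0/(G\pi_l)\big)^2$.*

*Proof.* See Appendix C. ∎

The last term does not grow with $T$, and $A$ is invariant under layer rescalings. So, until $\nu$ and while $A(w_t)$ stays of order $A_0$, the long-run cost of stragglers is again $O(G)$.

### C. Discussion

**What the network does.** Take agreeing users, no biases and large $U$. The proof of Lemma 2 shows that the least noisy rescaling for SALF is that for FedAvg with $\|w^l\|^2$ multiplied by about $1/(G\pi_l)$. By (2), this is equivalent to training layer $l$ with learning rate $\eta G\pi_l$. The drift in (5) therefore steers each layer's effective learning rate toward proportionality with its number of contributing users.

This is the linear scaling rule of [18], applied layer by layer with no action by the server. A related self-tuning of learning rates is known under batch normalization [19].

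**What the comparison means.** The floors are compared at equal $\eta$. Rebalancing slows the first layers and speeds up the last ones, keeping the geometric mean of their effective learning rates at $\eta$. We do not claim a depth-free rate of convergence. For comparison, when $\varepsilon$ is small, drop-stragglers must use the rate $\eta G\pi_1$ in every layer to match the floor of SALF. Under the uniform law, this is $l$ times smaller than the effective rate of SALF in layer $l$.

**Why the symmetry is needed.** For the strongly convex loss $\frac12\|w-\xi\|^2$, the layers evolve separately. With agreeing users, the stationary loss of layer $l$ is then inflated by exactly $v_l$. If the sampling noise is concentrated in the first layer, the cost is at least $1/\pi_1$. Strong convexity and smoothness alone therefore cannot give a depth-free bound.

**Limitations.** Balancing takes order $\eta^{-2}$ rounds, and the transient term in (8) depends on the network and the depth law. The results do not cover learning rates decaying as $1/t$, skip connections or normalization layers. For over-parameterized networks we bound only the gradient noise, not the loss.

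## IV. A Solvable Network

We now give a family of networks that satisfies all the assumptions and attains $G$ asymptotically.

*1) Setup.* Fix $r\ge2$. The input has dimension $r^L$, and layer $l$ is a convolution with a single filter $w^l\in\mathbb R^r$ and stride $r$. Every user holds the inputs $r^{L/2}\mathbf 1_j$, $j=1,\dots,r^L$, each once with label $0$ and once with label $2$. The loss is half the squared error. Let every entry of $w^\circ$ equal $r^{-1/2}$.

Near $w^\circ$ the filters are positive, so the ReLUs act as the identity on the data, and

$$F(w)=\tfrac12\Big\|\bigotimes_lw^l-\bigotimes_lw^{\circ l}\Big\|^2+\tfrac12 .$$

Write a perturbation of layer $l$ as $a_lw^{\circ l}+z^l$ with $z^l\perp w^{\circ l}$. The Hessian form at $w^\circ$ is $\sum_l\|z^l\|^2+(\sum_la_l)^2$. Its kernel is exactly the space of rescaling directions, so AS2 holds. AS3 is immediate.

*2) Results.* At the point $w^l=c_lw^{\circ l}$ of $\mathcal M$, the layer-$l$ gradient of a random sample is $\pm\sqrt r\,c_l^{-1}\mathbf 1_j$, with a uniform sign and a uniform $j\le r$. Hence $V$ is minimized at $w^\circ$, and $\hat g^l$ has covariance $v_lI_r/(Uc_l^2)$.

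The range of $J$ lies in the span of one direction per layer, so $N_\parallel\le N/r$. Theorem III.2(iii) gives

$$\Big(1-\frac1r\Big)G\le\frac{\varphi_{\rm SALF}}{\varphi_{\rm FedAvg}}\le\Big(1-\frac1r\Big)e^{2/r}\gamma G .$$

Both sides tend to $G$ as $r,U\to\infty$, for every depth law. Table I evaluates the three factors in Theorem III.2 in this limit.

**Table I. Noise floor relative to FedAvg, from the formulas above.**

| Depth law | $L$ | Drop-stragglers, $1/\pi_1$ | SALF at first, $\frac1L\sum_l 1/\pi_l$ | SALF in the long run, $G$ |
|---|---|---|---|---|
| Uniform | 19 | 20 | 3.73 | 2.52 |
| Uniform | 100 | 101 | 5.24 | 2.66 |
| Uniform | $\to\infty$ | $L+1$ | $\sim\ln L$ | $\to e$ |
| $\pi_l=0.8^{L+1-l}$ | 19 | 69.4 | 18.0 | 9.31 |

Under the uniform law with many agreeing users, the worst cost over all networks satisfying AS2–AS3 thus lies between $e$ and $e^2/2$. We do not determine its exact value.

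## V. Conclusions

Layer-wise straggling makes a ReLU network perform noisy mirror descent on the variance of its own updates. The resulting noise floor is controlled by the geometric mean of the inverse probabilities of reaching each layer, and this dependence is tight up to a universal constant. In the model for which SALF was introduced, the long-run cost of stragglers is bounded independently of depth, while the cost of dropping them grows linearly.

## Appendix

### A. Proof of Lemma 1

Fix $l$ and omit it from the notation. Let $n=|\mathcal U^l|\sim{\rm Bin}(U,\pi)$.

The $\omega_u$ are exchangeable and sum to $\mathbb 1\{n>0\}/(1-p)$. Hence $\mathbb E\omega_u=1/U$, and $\mathbb E\hat g=\nabla F$, as in [3]. Since $\omega_u\neq0$ with probability $\pi$, the Cauchy–Schwarz inequality gives $v\ge1/\pi$.

For the upper bound, write $v=U\,\mathbb E[1/n;\,n>0]/(1-p)^2$. The identity $\frac1{n+1}\binom Un=\frac1{U+1}\binom{U+1}{n+1}$ gives

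$$\mathbb E\Big[\frac1{n+1};n>0\Big]=\frac{\mathbb P[{\rm Bin}(U+1,\pi)\ge2]}{(U+1)\pi},$$

$$\mathbb E\Big[\frac1{(n+1)(n+2)};n>0\Big]=\frac{\mathbb P[{\rm Bin}(U+2,\pi)\ge3]}{(U+1)(U+2)\pi^2}.$$

Each event on the right forces the first two waiting times between successes to be at most $U$. These times are independent, so both probabilities are at most $(1-p)^2$. For $n\ge1$,

$$\frac1n\le\min\Big\{\frac2{n+1},\ \frac1{n+1}+\frac3{(n+1)(n+2)}\Big\},$$

which yields $v\le\gamma/\pi$.

Finally, let $\beta=\mathbb E\,\omega_1\omega_2\ge0$, with $\beta=0$ if $U=1$. By independence,

$$\mathbb E\,\hat g_i^2=vV_i+\beta\sum_{u\ne u'}\nabla_iF_u\nabla_iF_{u'}\le vV_i+\beta U^2(\nabla_iF)^2 .$$

Since $\beta\le\mathbb E\omega_1^2$, we have $\beta U^2\le\mathbb E(\sum_u\omega_u)^2=1/(1-p)\le1/\pi$. This proves (4). The displayed equality proves the last claim. ∎

### B. Proof of Lemma 4

**Step 1: a neighborhood of $\mathcal M$.** Define

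$$\Pi(w)=W(q(w)),\qquad x=w-\Pi(w),\qquad \Delta=F(w)-F(w^\circ).$$

The map $\Pi$ is smooth and fixes $\mathcal M$. Since $Dq=J^T$ and $DW=J(J^TJ)^{-1}$, its derivative on $\mathcal M$ is $P$. Below, $P$ and $H=\nabla^2F$ are evaluated at $\Pi(w)$.

Expanding the identity $\Pi(\Pi(w)+x)=\Pi(w)$ gives $Px=O(\|x\|^2)$. By invariance, AS2 holds at every point of $\mathcal M$. So $H$ is positive semidefinite, and its kernel is the range of $P$.

Let $\mathcal B(R,\delta)=\{w:\|q(w)\|\le R,\ \|x\|\le\delta\}$, which is compact. Fix $R>\|q(w_0)\|+1$. For small enough $\delta$, the sample losses are $C^3$ around $\mathcal B(R+1,2\delta)$, and Taylor's theorem gives on that set

$$\Delta\asymp\|x\|^2\asymp\|\nabla F\|^2.\tag{9}$$

Here $\asymp$ means equality up to positive constants. All constants in this proof may depend on the problem and on $R,\delta,\tau$, but not on $\eta$ or $t$.

Let $\nu$ be the first time at which $w_t\notin\mathcal B(R,\delta)$. Before $\nu$, the gradient $\hat g_t$ is bounded. For small $\eta$, the segment from $w_t$ to $w_{t+1}$ therefore lies in $\mathcal B(R+1,2\delta)$.

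**Step 2: the iterates stay near $\mathcal M$.** For $t<\nu$,

$$\Delta_{t+1}-\Delta_t=-\eta\langle\nabla F(w_t),\hat g_t\rangle+O(\eta^2).$$

By (9), this increment is $O(\eta\sqrt{\Delta_t}+\eta^2)$, and its conditional mean is at most $-\kappa\eta\Delta_t+O(\eta^2)$ for some $\kappa>0$. Expanding the cube gives

$$\mathbb E_t\Delta_{t+1}^3\le(1-3\kappa\eta)\Delta_t^3+O(\eta^2\Delta_t^2+\eta^4)\le(1-\kappa\eta)\Delta_t^3+O(\eta^4),$$

where the last step is Young's inequality. Since $\Delta_0=0$, induction and (9) yield

$$\mathbb E\big[\|x_t\|^6;\ t\le\nu\big]=O(\eta^3).\tag{10}$$

A union bound over the $T=O(\eta^{-2})$ rounds shows that $\max_{t\le T\wedge\nu}\|x_t\|\to0$ in probability.

**Step 3: the imbalance.** Let $z_t$ be $J^T\hat g$ evaluated at $w^\circ$ with the samples and depths of round $t$. The $z_t$ are i.i.d., bounded and centered, with covariance $\Omega$. By (2), evaluating at $\Pi(w_t)$ gives the same vector.

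Thus $J(w_t)^T\hat g_t-z_t=O(\|x_t\|)$ for $t<\nu$. This difference has conditional mean zero, because $J^T\nabla F=0$. By Doob's inequality and (10), the maximum of its partial sums up to $T\wedge\nu$, multiplied by $\eta$, has second moment $O(\eta^2\cdot T\cdot\eta)=O(\eta)$.

The last term of (3) equals $\eta^2b(q_t)+O(\eta^2\|x_t\|)$ plus a martingale difference of size $O(\eta^2)$. Consequently

$$q_t=q_0+\eta^2\sum_{j<t}b(q_j)-\eta\sum_{j<t}z_j+o(1),$$

uniformly over $t\le T\wedge\nu$, in probability.

Take any sequence $\eta\to0$. By Donsker's theorem and Skorokhod's representation, we may assume that $-\eta\sum_{j<s/\eta^2}z_j\to\Omega^{1/2}B_s$ uniformly on $[0,\tau]$, almost surely. Let $Q$ solve (5) with this $B$, and let

$$\mathcal S_R=\Big\{\sup_{s\le\tau}\|Q_s\|\le R-1\Big\}.$$

The drift $b$ is Lipschitz on bounded sets. On $\mathcal S_R$, Gronwall's inequality therefore gives

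$$\max_{t\le T\wedge\nu}\|q_t-Q_{t\eta^2}\|\to0\quad\text{in probability.}\tag{11}$$

Together with Step 2, this excludes both ways of leaving $\mathcal B(R,\delta)$. Hence $\mathbb P[\mathcal S_R\cap\{\nu\le T\}]\to0$.

**Step 4: the loss.** The function $h(w)=\frac12\|x\|^2$ is smooth, with

$$\nabla h=x+O(\|x\|^2),\qquad \nabla^2h=I-P+O(\|x\|).$$

Also $\nabla F=Hx+O(\|x\|^2)$ and $\Delta=\frac12x^THx+O(\|x\|^3)$. So $\langle\nabla h,\nabla F\rangle=2\Delta+O(\|x\|^3)$, and for $t<\nu$,

$$\mathbb E_th(w_{t+1})-h(w_t)=-2\eta\Delta_t+\frac{\eta^2}2N_\perp(W(q_t))+O\big(\eta\|x_t\|^3+\eta^2\|x_t\|+\eta^3\big).$$

Sum over $t<T\wedge\nu$. There are three kinds of remainder.

- By (10), the error terms have total expectation $O(\sqrt\eta)$.
- The increments of $h$ are $O(\eta\|x_t\|+\eta^2)$, so their martingale part has total variance $O(\eta)$.
- The boundary terms are $h(w_0)=0$ and $h(w_{T\wedge\nu})$, which tends to zero by Step 2.

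Therefore, in probability,

$$\eta\sum_{t<T\wedge\nu}\Delta_t=\frac{\eta^2}4\sum_{t<T\wedge\nu}N_\perp(W(q_t))+o(1).$$

On $\mathcal S_R$, (11) shows that the right side converges to $\frac14\int_0^\tau N_\perp(W(Q_s))\,ds$. Divide by $\eta^2T\to\tau$. Since $Q$ does not explode, $\mathbb P[\mathcal S_R]\to1$ as $R\to\infty$, which completes the proof. ∎

### C. Proof of Theorem III.3

Put $a_l=\|w^l\|^2$ and $c=A_0/G$, and define

$$\Phi(w)=\min_{h\in\mathbb R}\sum_l\pi_l\Big(a_l-\frac c{\pi_l}-h\Big)^2 .$$

Then $\Phi\ge0$ and $\Phi(w_0)\le\Phi_0$.

Fix $t<\nu$. The minimizer is $h=(\sum_l\pi_la_l-Lc)/\sum_l\pi_l$. By the arithmetic–geometric mean inequality, $\frac1L\sum_l\pi_la_l\ge A(w_t)/G\ge c$, so $h\ge0$. The residuals $r_l=\pi_l(a_l-h)-c$ therefore satisfy

$$\sum_lr_l=0,\qquad r_l\le\pi_la_l-c .$$

In round $t$, the squared norm $a_l$ changes by $\delta_l=-2\eta\langle w_t^l,\hat g_t^l\rangle+\eta^2\|\hat g_t^l\|^2$. Keeping the same $h$ gives

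$$\Phi(w_{t+1})\le\Phi(w_t)+2\sum_lr_l\delta_l+\sum_l\pi_l\delta_l^2 .$$

Let $X_l=\mathbb E_t\|\hat g_t^l\|^2$. Without biases, (2) implies that $\langle w^l,(\nabla F)^l\rangle$ does not depend on $l$. Since the $r_l$ sum to zero,

$$\mathbb E_t\sum_lr_l\delta_l=\eta^2\sum_lr_lX_l\le\eta^2\sum_l(\pi_la_l-c)X_l .$$

Before $\nu$ we also have $\delta_l^2\le(2+\frac25)^2\eta^2a_l\|\hat g_t^l\|^2\le6\eta^2a_l\|\hat g_t^l\|^2$. Hence

$$\mathbb E_t\Phi(w_{t+1})-\Phi(w_t)\le-2c\eta^2\sum_lX_l+8\eta^2\sum_l\pi_la_lX_l .$$

Let $Y_l$ be the contribution of layer $l$ to $Y$. Lemma 1 gives $\pi_lX_l\le\gamma Y_l(w_t)$, and (2) gives $a_lY_l(w_t)=A(w_t)Y_l(\bar w_t)$. The last sum is thus at most $\gamma A(w_t)Y(\bar w_t)$.

The event $\{t<\nu\}$ is determined before round $t$. Summing over $t<T\wedge\nu$, taking expectations and dividing by $2c\eta^2$ proves the theorem. ∎
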